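\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage[margin=2.5cm]{geometry}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{Beyond Vote-Left: What the Faithful Can Guarantee Against a Team of
Traitors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In \emph{The Traitors}, \(n\) players vote each day in the hope of banishing
\(m\) hidden Traitors. The benchmark for the Faithful is a uniformly random
banishment. Knight's Vote-Left protocol obtains one by tying the vote, but
colluding Traitors defeat it in the last rounds. We bound what \emph{any}
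protocol can guarantee when the Traitors act as a team and the Faithful
communicate only through their votes. For \(m \geq 2\) and
\(n \geq \max(7, 2m+1)\), the ratio of the best guarantee to the winning
probability under random elimination lies between \((1 + Cm^2/n)^{-1/2}\) and
\((1 + cm^2/(n-2m))^{-1/4}\), for absolute constants \(c, C > 0\). The benchmark
is therefore unattainable in all of these games. The relative loss has order
exactly \(m^2/n\) when \(m = O(\sqrt n)\), and the ratio has order exactly
\(m^{-1/2}\) when \(n - 2m\) is bounded. The guarantee comes from following
Vote-Left with a new protocol, \emph{Vote-Ahead}, in which today's votes draw
tomorrow's target. It improves on Knight's switching profile by an unbounded
factor when \(m/\sqrt n \to \infty\), but in each of these games every protocol
leaves open a fixed fraction of the gap between that profile and the benchmark.
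\end{abstract}

\section{Introduction}

In social deduction games such as Mafia and \emph{The Traitors}, a majority
tries to vote out a minority whose members are known only to each other. Each
day a plurality vote banishes one player, and each night the Traitors murder one
of the Faithful. The Faithful must banish every Traitor while they still have a
majority.

Braverman, Etesami and Mossel \cite{braverman2008} proved that, without
detectives, the best the majority can do is to eliminate a uniformly random
player each day. Their players draw that player before the vote by announcing
numbers simultaneously. Under random elimination the sides are balanced when the
number \(m\) of Traitors is of the order of the square root of the number \(n\)
of players \cite{braverman2008, yao2008}, and Migda\l{} \cite{migdal2010} found
the winning probability in closed form. Wang \cite{wang2024} keeps the joint
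draw and lets the minority vote as a bloc when the sides are level.

Knight \cite{knight2026} removed the joint draw. In his Vote-Left protocol
everyone votes for their neighbour, and the tie-break supplies the randomness.
A deviator is exposed, but in the \emph{late game}, when the Faithful lead by at
most two, a deviation wins before it can be punished. His \emph{switching
profile} reverts to random voting there, and falls short of random elimination
by 2.2 to 4.3 percentage points at the televised sizes. He asks whether a better
late-game protocol exists, and whether the shortfall can be recovered in
equilibrium.

We ask how much of the shortfall can be recovered against Traitors who play as a
team. Many protocols must be considered, since the Faithful may randomise,
signal through their votes, react to each murder and punish on statistical
evidence. Near parity, we show that none of them beats the following plan by
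more than a constant factor:
\begin{enumerate}[itemsep=1pt,topsep=4pt]
\item vote for an agreed target, except that with a small probability each
player votes left instead;
\item use the pattern of left votes to draw the next day's target;
\item if many players cast any other vote, banish those players.
\end{enumerate}
The plan draws the target before the murder, and so from \(n+1\) players instead
of \(n\). Over a whole game the factors \(n/(n+1)\) multiply to order
\(n^{-1/2}\). Our main task is to prove that this loss cannot be avoided.

\subsection*{Contributions and outline}

Write \(f(n,m)\) for the Faithful's winning probability under random
elimination, and \(v(n,m)\) for the most that they can guarantee, using only
their votes, against a team of Traitors. Theorem~\ref{thm:main} states that for
\(m \geq 2\) and \(n \geq \max(7, 2m+1)\),
\[
\Bigl(1 + \frac{Cm^2}{n}\Bigr)^{-1/2} \leq \frac{v(n,m)}{f(n,m)} \leq
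\Bigl(1 + \frac{cm^2}{n-2m}\Bigr)^{-1/4}.
\]
To our knowledge the only earlier bound covering all protocols is \(v \leq f\)
\cite{braverman2008, migdal2010}.

There are four contributions. First, we show that a uniform banishment which is
independent of each single vote must come from a deterministic tie, as in
Vote-Left. This forces a strict loss when two Traitors reach the late game
(Section~\ref{sec:rigid}). Second, we show that in a late game with \(m\)
Traitors every protocol loses a factor of order \(\sqrt m\)
(Section~\ref{sec:late}). Third, we construct Vote-Ahead, which matches that
bound, and combine it with Vote-Left (Section~\ref{sec:ahead}). Fourth, we deduce
the theorem, list the games in which \(v = f\), and bound from both sides the
possible improvement on the switching profile (Section~\ref{sec:value}).

\section{Model}\label{sec:model}

We use the game \(\mathrm{TG}(n,m)\) of \cite{knight2026}. The players have a
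fixed cyclic ordering, and the set \(T\) of Traitors is a uniformly random set
of \(m\) of them. Each day every survivor votes for another, simultaneously. The
votes are published, a player with the most votes is banished, with ties broken
uniformly, and that player's role is announced. Each night the Traitors murder a
Faithful of their choice. The Faithful win when no Traitor is left, and lose
when the Traitors make up at least half of the survivors. The \emph{state}
\((n,m)\) records the numbers of players and Traitors at the start of a day.

A \emph{protocol} gives each survivor a distribution for their vote at each
public history. The Faithful draw from these distributions independently, and
have no other way to communicate.

\begin{assumption}[Team objective]\label{ass:team}
The Traitors know \(T\) and the protocol. They choose their votes and murders
jointly, so as to minimise the probability that the Faithful win.
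\end{assumption}

The \emph{guarantee} \(g(T)\) of a protocol is this minimum for a given \(T\),
and \(v(n,m)\) is the maximum over protocols of the average of \(g(T)\). The
maximum exists by compactness. It is a team-maxmin value \cite{vonstengel1997},
and in the terms of Carminati et al.\ \cite{carminati2023} it is the hidden-role
value with a coordinated adversary and no communication. We define \(u(n,m)\) in
the same way for the game that opens with a night, with \(n+1\) players of whom
\(m\) are Traitors.

Throughout, \(c\) and \(C\) are positive absolute constants that may change from
line to line.

\subsection{The random elimination benchmark}

Let \(f(n,0) = 1\), let \(f(n,m) = 0\) if \(m \geq 1\) and \(n \leq 2m\), and
otherwise let
\begin{equation}\label{eq:f}
f(n,m) = \frac{n-m}{n} f(n-2,m) + \frac{m}{n} f(n-2,m-1).
\end{equation}
Thus \(f = 1 - w\) in the notation of \cite{knight2026}. In the two boundary
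cases we set \(u = v = f\). We say that the Traitors \emph{imitate} when they
draw their votes from the protocol. The next lemma is the imitation argument of
\cite{braverman2008, migdal2010}, applied one phase at a time.

\begin{lemma}[Imitation]\label{lem:imitate}
For \(n > 2m \geq 2\),
\[
u(n,m) \leq v(n,m) \leq \frac{n-m}{n} u(n-2,m) + \frac{m}{n} u(n-2,m-1).
\]
In particular \(u \leq v \leq f\).
\end{lemma}

\begin{proof}
Consider a night with \(n+1\) players, and let \(g_x\) be the guarantee of the
protocol that remains after \(x\) is murdered. Then
\(g(T) = \min_{x \notin T} g_x(T)\), so
\begin{equation}\label{eq:night}
(n+1-m) \sum_T g(T) \leq \sum_x \sum_{T \not\ni x} g_x(T)
\leq (n+1) \binom{n}{m} v(n,m).
\end{equation}
Since \((n+1)\binom nm = (n+1-m)\binom{n+1}{m}\), this gives \(u \leq v\).

Now consider a day with \(n\) players. If the Traitors imitate, the joint law of
the votes \(A = (A_i)\) and the banished player \(b\) does not depend on \(T\).
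Let \(g^-_{A,b}\) and \(g^+_{A,b}\) be the guarantees from the following night
when \(b\) is announced to be Faithful and a Traitor respectively. Then
\begin{equation}\label{eq:day}
g(T) \leq \E\bigl[\mathbf 1_{\{b \notin T\}}\, g^-_{A,b}(T)
 + \mathbf 1_{\{b \in T\}}\, g^+_{A,b}(T \setminus \{b\})\bigr].
\end{equation}
The sum over \(T\) is at most
\(\binom{n-1}{m} u(n-2,m) + \binom{n-1}{m-1} u(n-2,m-1)\). Dividing by
\(\binom nm\) gives the second inequality, and \(v \leq f\) follows by
induction.
\end{proof}

\subsection{Conditioning on a win}

For \(n > 2m\) write \(n = 2m + 2s + \delta\) with \(\delta \in \{1,2\}\). A day
is a \emph{catch} if it banishes a Traitor and a \emph{miss} otherwise. A catch
lowers \(m\) by one, a miss lowers the \emph{slack} \(s\) by one, and \(\delta\)
never changes. The late game is the case \(s = 0\), in which a miss loses.

The \emph{winning chain} is the sequence of states under random elimination,
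conditioned on a win for the Faithful. It is a Markov chain in which the odds of
a miss against a catch are
\[
\omega(m,s) = \frac{(n-m) f(n-2,m)}{m f(n-2,m-1)}.
\]
By~\eqref{eq:f},
\begin{equation}\label{eq:ratios}
f(n,m) = \frac mn f(n-2,m-1)\bigl(1 + \omega(m,s)\bigr)
= \frac{n-m}{n} f(n-2,m)\Bigl(1 + \frac{1}{\omega(m,s)}\Bigr),
\end{equation}
where the second form needs \(s \geq 1\). Dividing Lemma~\ref{lem:imitate} by
\(f(n,m)\) and iterating shows that, for any stopping time \(\tau \geq 1\) of
the winning chain,
\begin{equation}\label{eq:stop}
\frac{v(n,m)}{f(n,m)} \leq \E\, \frac{u(n_\tau,m_\tau)}{f(n_\tau,m_\tau)}.
\end{equation}

We need two estimates for this chain. Neither involves strategy, and both are
proved in Appendix~\ref{app:chain}.

\begin{lemma}[Odds of a miss]\label{lem:odds}
Let \(\lambda_s = \omega(1,s)\). Then \(\lambda_s \geq 5s/4\) and
\(\lambda_s = 2s - O(\sqrt s)\), and for \(m \geq 1\),
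\[
\lambda_s/m \leq \omega(m,s) \leq 2s/m.
\]
Consequently \(f(n,m)\) is non-increasing in \(m\), and \(Y = m(m-1)/(s+1)\) is
a supermartingale for the winning chain until the slack reaches zero.
\end{lemma}

\begin{lemma}[Entering the late game]\label{lem:entry}
Start the winning chain at \((n,m)\) with \(m \geq 2\), and put
\(\eta = m^2/(n-2m)\). Let \(\Lambda\) be the number of Traitors when the slack
is first zero, with \(\Lambda = 0\) if the game ends sooner. Then
\[
c \min(1,\eta) \leq \Prob(\Lambda \geq 2) \leq \eta, \qquad
\E (1+\Lambda)^{-1/2} \leq C\eta^{-1/4}, \qquad
\E\, 2^{-\Lambda} \leq C\eta^{-3/5}.
\]
\end{lemma}

\section{Rigidity of Vote-Left}\label{sec:rigid}

To lose nothing, a protocol must leave the Traitors indifferent between their
possible murders, and between the votes that it allows them. In a late game with
two Traitors, the first requirement makes the banishment uniform. The second
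then leaves only ties of the Vote-Left kind.

\begin{lemma}[Rigidity]\label{lem:rigid}
Suppose that \(n \geq 3\) players vote independently, and that the banished
player \(b\) is uniformly distributed and independent of each single vote
\(A_i\). Then the votes are deterministic and every player receives exactly one.
\end{lemma}

\begin{proof}
Suppose that \(i\) votes for each of two players \(j\) and \(k\) with positive
probability. Fix \(A_i = k\), and let \(M\) be the number of votes for \(j\)
minus the largest number for anyone else. Since
\(0 < \Prob(b = j \mid A_i = k) < 1\), some possible profile of the other votes
has \(M \geq 0\) and some has \(M \leq 0\). The possible profiles form a product
set, so we can pass between these two by changing one vote at a time. Each
change moves \(M\) by at most two. Hence some possible profile has
\(M \in \{-1,0\}\).

Moving the vote of \(i\) from \(k\) to \(j\) raises \(M\) by at least one. This
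never lowers the probability that \(j\) is banished, and raises it strictly when
\(M \in \{-1,0\}\). So \(\Prob(b = j \mid A_i = j) > \Prob(b = j \mid A_i = k)\),
a contradiction. The votes are therefore deterministic, and since \(b\) is
uniform all players are tied.
\end{proof}

\begin{proposition}[Strict loss with two Traitors]\label{prop:strict}
For \(n \in \{5,6\}\) we have \(u(n,2) < f(n,2)\).
\end{proposition}

\begin{proof}
Suppose that a protocol for the night with \(n+1\) players attains
\(f(n,2) = 2/(n(n-2))\). Then equality holds throughout~\eqref{eq:night}. So
\(g(T) = g_x(T)\) whenever \(x \notin T\), and each \(g_x\) has sum
\((n-1)/(n-2)\).

Apply~\eqref{eq:day} to \(g_x\). Here \(g^- = 0\), and each \(g^+_{A,b}\) is a
guarantee for a night with \(n-1\) players and one Traitor. Any \(n-2\) of its
entries sum to at most \((n-2)f(n-2,1) = 1\), because the Traitor can murder the
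omitted player. Its sum is therefore at most \((n-1)/(n-2)\), with equality only
if every entry is \(1/(n-2)\). Comparing with the sum of \(g_x\), we find that
\(g^+_{A,b} \equiv 1/(n-2)\) whenever \((A,b)\) has positive probability, and
that~\eqref{eq:day} is an equality for every \(T\). If \(q_x\) is the law of
\(b\) after the murder of \(x\), then
\[
q_x(i) + q_x(j) = (n-2)\, g(\{i,j\}) \qquad \text{for distinct } i, j, x.
\]

The three equations for a triple \(i,j,k\) determine \(q_x(i)\). There are at
least five players, so for any two victims other than \(i\) we can choose a
triple that contains \(i\) and avoids both. Thus \(q_x(i) = q(i)\) does not
depend on \(x\). Since \(\sum_{i \neq x} q(i) = 1\) for every \(x\), we have
\(q(i) = 1/n\).

Now fix \(x\) and a possible vote \(a\) of player \(i\). The Traitors
\(\{i,j\}\) may murder \(x\), let \(i\) vote for \(a\), and let \(j\) imitate.
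They cannot hold the Faithful below \(g(\{i,j\})\), so
\(\Prob(b \in \{i,j\} \mid A_i = a) \geq 2/n\). The average over \(a\) is
\(2/n\), so equality holds. As it holds for every \(j \neq i\), the law of \(b\)
given \(A_i = a\) is uniform. By Lemma~\ref{lem:rigid} the prescribed votes are
deterministic and give everyone one vote. A Traitor can then redirect their vote
to give a Faithful player two, which wins the game. Hence \(g_x = 0\), a
contradiction.
\end{proof}

\section{Murder and collusion in the late game}\label{sec:late}

We now show that the loss grows with the number of Traitors. Fix \(\delta\), and
let \(N_i = 2i + \delta + 1\) be the number of players on the night before a
late-game day with \(i\) Traitors. Define
\[
B_m = \binom{N_m}{m} u(2m+\delta,m), \qquad
F_m = \binom{N_m}{m} f(2m+\delta,m) = \prod_{i=1}^m \frac{N_i}{N_i - i}.
\]
The product form follows from \(f(2m+\delta,m) = \prod_{i \leq m} i/(2i+\delta)\).
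Drawing each target before the murder would replace \(F_m\) by
\[
G_m = \prod_{i=1}^m \rho_i, \qquad \rho_i = \frac{N_i - 1}{N_i - i}.
\]
Note that \(1 \leq \rho_i < 2\), that \(\rho_i = 2 - O(1/i)\), and that
\(F_m/G_m = \Theta(\sqrt m)\). We shall prove that \(B_m = O(G_m)\).

\subsection{Three strategies for the Traitors}

Fix a protocol for the night with \(N = N_m\) players and \(m \geq 2\) Traitors,
with guarantee \(g\). Let \(q_x\) be the law of the next banishment when \(x\) is
murdered and the Traitors imitate.

\begin{lemma}[Chosen victims]\label{lem:victims}
For distinct players \(x\) and \(y\),
\[
\sum_{T \not\ni x} g(T) \leq B_{m-1}, \qquad
\sum_{T \not\ni x,y} g(T) \leq \bigl(1 - q_x(y)\bigr) B_{m-2}.
\]
\end{lemma}

\begin{proof}
Use \(g(T) \leq g_x(T)\) and sum~\eqref{eq:day}, in which \(g^- = 0\). This gives
the first bound, also for \(m = 1\). In the second sum the event \(b = y\)
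contributes nothing. When \(b \neq y\), apply the first bound to \(g^+_{A,b}\)
with victim \(y\).
\end{proof}

The next lemma is the only part of this section that uses the absence of a joint
draw. It rests on the bloc vote considered in \cite{wang2024, knight2026}. We use
Hoeffding's inequality \cite{hoeffding1963}: a sum of independent variables with
ranges of lengths \(d_i\) exceeds its mean by \(t\) or more with probability at
most \(\exp(-2t^2/\sum_i d_i^2)\), and likewise in the other direction.

\begin{lemma}[Few candidates]\label{lem:few}
Let \(m\) be sufficiently large. For each \(x\), either
\(\sum_{T \not\ni x} g(T) \leq 1\), or some set of at most \(75\) players has
\(q_x\)-probability at least \(1 - 1/m\).
\end{lemma}

\begin{proof}
Consider the expected vote counts under imitation after \(x\) is murdered.
Suppose that all are at most \(m/16\), and let the Traitors all vote for one
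Faithful player. A Traitor is then banished only if they receive at least \(m\)
Faithful votes. By independence and a union bound over sets of \(m\) voters, this
has probability at most \((m/16)^m/m! \leq (e/16)^m\) for each Traitor. Hence
\(\sum_{T \not\ni x} g(T) \leq 2^N m (e/16)^m \leq 8m(e/4)^m \leq 1\).

Otherwise some expected count exceeds \(m/16\). There are at most \(3m\) voters,
so by Hoeffding's inequality every count is within \(m/100\) of its mean with
probability at least \(1 - 1/m\). On this event the banished player has expected
count at least \(m/16 - m/50 > m/25\). There are at most \(75\) such players.
\end{proof}

The candidates may still depend on the victim. For example, the Faithful might
pair the players and banish the partner of whoever is murdered. Such a protocol
favours sets \(T\) that \emph{split} many pairs, meaning that they contain
exactly one member of each. The Traitors can answer with a pairing strategy of
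their own, a familiar device in positional games \cite{hales1963}.

\begin{lemma}[Pairing]\label{lem:pairs}
Given \(k < m\) disjoint pairs of players, the sum of \(g(T)\) over the sets
\(T\) that split all of them is at most \(F_{m-k}\).
\end{lemma}

\begin{proof}
Let \(R\) be the set of the \(N_{m-k}\) unpaired players, and let \(T\) split
every pair, so that \(|T \cap R| = m - k\). The Traitors always imitate. If the
player just banished belongs to a pair, they murder the partner, who is Faithful
if the game is still open. On every other night, including the first, they
murder a uniformly random Faithful in \(R\).

Compare this with a process that has no roles. In it everyone votes by the
protocol, and every banished player is announced to be a Traitor. Murders follow
the rule above, except that a victim in \(R\) is uniform among all the survivors
of \(R\). The process stops after \(m\) banishments, or once more than \(m - k\)
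members of \(R\) have been banished.

Take a public history in which the Faithful beat \(T\). Murders and banishments
in \(R\) alternate, starting with a murder. So for each \(i = m-k, \dots, 1\)
there is exactly one murder in \(R\) at which \(R\) has \(N_i\) survivors, \(i\)
of them Traitors. There may also be one with \(i = 0\). The recorded victim has
probability \(1/(N_i - i)\) in the game and \(1/N_i\) in the process, and all
other steps have equal probabilities. The history is therefore exactly
\(F_{m-k}\) times as likely in the game as in the process. It also determines
\(T\), as the set of banished players. Summing over these histories and over
\(T\) gives at most \(F_{m-k}\).
\end{proof}

\subsection{Accumulating the loss}

Together the lemmas show that a good protocol must choose its candidates from one
small set, whichever player outside that set is murdered. This costs essentially
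as much as naming the target in advance.

\begin{proposition}[Square-root loss]\label{prop:late}
For \(\delta \in \{1,2\}\) and \(m \geq 0\),
\(u(2m+\delta,m) \leq C f(2m+\delta,m)/\sqrt{m+1}\).
\end{proposition}

\begin{proof}
Let \(\beta_m = B_m/G_m\). We show that for large \(m\),
\begin{equation}\label{eq:beta}
\beta_m \leq \bigl(1 + O(m^{-5/4})\bigr) \max(1, \beta_{m-1}, \beta_{m-2}).
\end{equation}
Since \(\sum m^{-5/4}\) converges, \(\beta_m\) is then bounded, which is the
claim.

We may assume that \(\beta_m\) exceeds the maximum in~\eqref{eq:beta}, so that
\(B_m \geq G_m\). Let \(\kappa < 1\) be that maximum divided by \(\beta_m\). Take
an optimal protocol, and draw \(T\) with probability \(g(T)/B_m\). Write
\(p_x = \Prob(x \notin T)\) and \(p_{xy} = \Prob(x, y \notin T)\). By
Lemma~\ref{lem:victims}, and since \(|T| = m\),
\begin{equation}\label{eq:marginals}
p_x \leq \frac{\kappa}{\rho_m}, \qquad
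p_{xy} \leq \frac{\kappa\,(1 - q_x(y))}{\rho_m \rho_{m-1}}, \qquad
\sum_x p_x = N - m = \frac{N-1}{\rho_m}.
\end{equation}
If the first alternative of Lemma~\ref{lem:few} holds for some \(x\), then
\(p_x \leq 1/G_m\), and~\eqref{eq:marginals} gives \(\kappa \geq 1 - 1/G_m\).
This proves~\eqref{eq:beta}, as \(G_m\) grows exponentially. So assume that the
second alternative holds for every \(x\). Put
\[
\theta = m^{-1/4}, \qquad \ell = \lceil m^{3/4} \rceil, \qquad
k = \lceil m^{1/3} \rceil,
\]
and call a pair \(\{x,y\}\) \emph{heavy} if \(q_x(y) \geq \theta\) or
\(q_y(x) \geq \theta\).

\emph{Step 1 (there are no \(\ell\) disjoint heavy pairs).} The numbers
\(\Delta_x = 1/\rho_m - p_x\) are non-negative and sum to \(1/\rho_m \leq 1\).
By~\eqref{eq:marginals}, \(T\) splits a heavy pair with probability
\[
p_x + p_y - 2p_{xy} \geq \frac12 + \frac\theta2 - \Delta_x - \Delta_y - O(1/m).
\]
Suppose that there are \(\ell\) disjoint heavy pairs, and let \(Z\) be the
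fraction of them that \(T\) splits. Then
\(\E Z \geq 1/2 + \theta/2 - O(1/\ell)\). Choose \(k\) of the pairs uniformly
without replacement. Given \(T\), all \(k\) are split with probability at least
\(\max(Z - k/\ell, 0)^k\). Since \(k/\ell = o(\theta)\), Jensen's inequality
shows that the overall probability is at least \((1/2 + \theta/4)^k\). By
Lemma~\ref{lem:pairs} it is at most
\[
\frac{F_{m-k}}{B_m} \leq \frac{F_{m-k}}{F_m} \cdot \frac{F_m}{G_m}
= \Bigl(\frac12 + O(1/m)\Bigr)^k O(\sqrt m) = O(2^{-k}\sqrt m).
\]
Thus \((1 + \theta/2)^k = O(\sqrt m)\). This is false for large \(m\), because
\(k\theta \geq m^{1/12}\).

\emph{Step 2 (a small set of candidates).} Let \(H\) be the union of a maximal
family of disjoint heavy pairs, so that \(|H| < 2\ell = O(\theta N)\). No heavy
pair lies outside \(H\). By Lemma~\ref{lem:few}, every \(x \notin H\) therefore
has \(q_x(H) \geq 1 - 75\theta - 1/m\).

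For any \(y\) we have \(\sum_{x \neq y} p_{xy} = (N-m-1)p_y\). Since
\(\rho_{m-1}(N-m-1) = N - 3\), the second bound in~\eqref{eq:marginals} gives
\[
p_y \leq \frac{\kappa}{\rho_m} \cdot
\frac{N - 1 - \sum_{x \neq y} q_x(y)}{N-3}.
\]
Sum over \(y \in H\), keeping only the terms with \(x \notin H\):
\[
\sum_{y \in H} p_y \leq \frac{\kappa}{\rho_m} \cdot
\frac{|H|(N-1) - (N - |H|)(1 - O(\theta))}{N-3}
= \frac{\kappa}{\rho_m}\bigl(|H| - 1 + O(\theta)\bigr).
\]
Adding \(p_y \leq \kappa/\rho_m\) for each \(y \notin H\), and using the last
part of~\eqref{eq:marginals}, we obtain
\(N - 1 \leq \kappa(N - 1 + O(\theta))\). Hence
\(1/\kappa \leq 1 + O(m^{-5/4})\), which is~\eqref{eq:beta}.
\end{proof}

\section{Drawing the target in advance}\label{sec:ahead}

\subsection{The Vote-Ahead protocol}

To match Proposition~\ref{prop:late}, a single ballot must both banish today's
target and draw tomorrow's. The draw must be fair although almost half of the
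voters are Traitors. This is a version of the bit extraction problem of Chor et
al.\ \cite{chor1985}, and the usual random construction solves it
(Appendix~\ref{app:lottery}). On a day with \(n\) players put
\(\varepsilon = n^{-3/4}\) and \(K = n^{1/3}\).

\begin{lemma}[A lottery from the votes]\label{lem:lottery}
For large \(n\) there is a map \(h_n \colon \{0,1\}^{n-1} \to \{1,\dots,n-1\}\)
with the following property. Suppose that at least half of the bits of \(\xi\)
are independent and equal to one with probability \(\varepsilon\), and that the
others are fixed. Then for every \(j\),
\[
\Prob\bigl(h_n(\xi) = j, \text{ and at most } K \text{ random bits are one}\bigr)
\geq \frac{1 - n^{-2}}{n-1}.
\]
\end{lemma}

\begin{definition}[Vote-Ahead]
Fix a large constant \(n_0\). Until an alarm is raised, a day in state \((n,m)\)
with \(n > n_0\) has a public target \(z\) and is played as follows.
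\begin{itemize}[leftmargin=1.4em,itemsep=1pt,topsep=2pt]
\item The target votes for the next survivor. Every other player votes for \(z\)
with probability \(1 - \varepsilon\), and otherwise for the next survivor other
than \(z\). Any other vote is \emph{illegal}.
\item If at least \(n - m - K - 3\) votes are illegal, the alarm is raised. The
players then vote out the surviving illegal voters one at a time, in a fixed
order, and afterwards vote uniformly at random.
\item Otherwise, for each \(i \neq z\) let \(\xi_i = 0\) if \(i\) voted for \(z\)
and \(\xi_i = 1\) if not. The next target is number \(h_n(\xi)\) among the
\(n-1\) players who were not banished. If that player is murdered, the next
survivor takes their place.
\end{itemize}
If at most \(n_0\) players remain and there has been no alarm, everyone votes
uniformly at random.
\end{definition}

\begin{proposition}[Guarantee of Vote-Ahead]\label{prop:ahead}
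There are numbers \(\gamma_n \geq c/\sqrt n\) such that, for \(n > 2m \geq 2\),
every \(T\) and every first target \(z\), Vote-Ahead has
\[
g(T) \geq \gamma_n\, f\bigl(n-2,\, m - \mathbf 1_{\{z \in T\}}\bigr).
\]
In particular its average guarantee is at least \(\gamma_n f(n,m)\).
\end{proposition}

\begin{proof}
From an open state with at most \(k\) players, random voting wins with
probability at least \(k^{-k^2}\), since on each day all the Faithful may happen
to choose the same Traitor. This proves the bound for \(n \leq n_0\) with
\(\gamma_n = n_0^{-n_0^2}\). For \(n > n_0\) set
\[
\gamma_n = (1 - n^{-2})\, \frac{n-2}{n-1}\, \gamma_{n-2},
\]
so that \(c/\sqrt n \leq \gamma_n \leq 1\). We use induction on \(n\). Write
\(m' = m - \mathbf 1_{\{z \in T\}}\). We may assume that \(n - 2 > 2m'\), since
otherwise the bound is zero. Condition on the Traitors' votes, which are
independent of those of the Faithful, and let \(r \leq m\) of them be illegal.

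\emph{Case 1 (no alarm).} Suppose that at most \(K\) Faithful other than \(z\)
fail to vote for \(z\). Then \(z\) has at least \(n - m - 1 - K > r + 2\) votes.
Anyone else has at most two legal votes, so \(z\) is banished. There are at least
\((n-1)/2\) Faithful other than \(z\). By Lemma~\ref{lem:lottery}, for each
\(y \neq z\), the probability that \(z\) is banished and \(y\) is drawn is at
least \((1 - n^{-2})/(n-1)\).

If \(m' = 0\) this suffices. Otherwise, a Traitor who is drawn survives the night
and remains the target. If a Faithful player is drawn, the guarantee from the
next day is at least \(\gamma_{n-2} f(n-4,m')\) whoever is murdered, because
\(f\) is non-increasing in \(m\). The Faithful therefore win with probability at
least
\[
\frac{1 - n^{-2}}{n-1}\, \gamma_{n-2}
\bigl[m' f(n-4,m'-1) + (n-1-m') f(n-4,m')\bigr] \geq \gamma_n f(n-2,m').
\]

\emph{Case 2 (alarm).} Here \((n - 2m) + (m - r) \leq K + 3\). With probability
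at least \((1 - \varepsilon)^n\), every Faithful other than \(z\) votes for
\(z\). The Faithful then still have a majority the next day. Indeed, if
\(z \in T\) then \(z\) is banished, and if \(z \notin T\) then \(n - 2 > 2m\) by
assumption. They use this majority to banish the illegal voters, who are all
Traitors, and their lead does not change while they do so. At most \(m - r\)
Traitors are left, among at most \(2(m-r) + (n-2m) \leq 2K + 6\) players. So the
Faithful win with probability at least
\[
(1 - \varepsilon)^n (2K+6)^{-(2K+6)^2} = \exp\bigl(-O(n^{2/3} \log n)\bigr).
\]
Under random elimination each catch has probability below \(1/2\). Counting
sequences of catches and misses gives
\[
f(n-2,m') \leq f(n-2,m-1) \leq \binom{m-1+s}{s} 2^{1-m} \leq \exp(-cn),
\]
because \(s \leq K + 3\) and \(2m \geq n - K - 3\). The bound follows if \(n_0\)
is large enough.

The last assertion follows by averaging over \(T\) and using~\eqref{eq:f}.
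\end{proof}

\subsection{Switching from Vote-Left}

Vote-Ahead pays a little every day, so the Faithful should use Vote-Left while
the Traitors are scarce. Under Assumption~\ref{ass:team} we must then allow for
Traitors who sacrifice one of their number. A lone Traitor causes no difficulty,
as Knight \cite{knight2026} observes. Against uniform random voting their chance
of banishment does not depend on their vote, by symmetry, and so equals \(1/n\).
Random voting thus guarantees \(f(n,1)\) for every \(T\).

\begin{definition}[Vote-Left then Vote-Ahead]\label{def:combined}
While \(m \geq 2\) and \(s \geq 4m + 4\), every player votes for the next
survivor. If someone deviates and a Faithful player is banished, the following
day is a punishment day, on which all other players vote for the first deviator
in the ordering. Deviations on that day are ignored. On the first day, other than
a punishment day, with \(m = 1\) or \(s < 4m + 4\), the players switch for good.
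They switch to random voting if \(m = 1\), and otherwise to Vote-Ahead with the
first survivor as target.
\end{definition}

\begin{proposition}[Guarantee of the combined protocol]\label{prop:combined}
For \(n > 2m \geq 4\), the protocol of Definition~\ref{def:combined} has average
guarantee at least \(f(n,m)(1 + Cm^2/n)^{-1/2}\).
\end{proposition}

\begin{proof}
If \(s < m\), then \(m^2/n \geq n/16\) and Proposition~\ref{prop:ahead} suffices.
For \(s \geq m\) we prove by induction on \(n\) that every \(T\) has
\[
g(T) \geq f(n,m)\, \psi(Y), \qquad Y = \frac{m(m-1)}{s+1}, \qquad
\psi(Y) = (1 + DY)^{-1/2},
\]
where \(D\) is a large constant. This is enough, since \(Y \leq 4m^2/n\) in this
range. The bound holds for \(m = 1\), so let \(m \geq 2\).

\emph{Case 1 (\(m \leq s < 4m + 4\)).} Lemma~\ref{lem:odds} gives
\(\omega(m,s) \geq 1\), so \(f(n-2,m) \geq f(n,m)/2\) by~\eqref{eq:ratios}.
Proposition~\ref{prop:ahead} then gives \(g(T) \geq \gamma_n f(n,m)/2\). Also
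\(n \leq 14m\) and \(Y \geq m/12\), so \(\psi(Y) \leq \gamma_n/2\) if \(D\) is
large enough.

\emph{Case 2 (\(s \geq 4m + 4\), the Traitors comply).} The banishment is
uniform. By induction the Faithful win with probability at least
\(f(n,m)\, \E \psi(Y')\), where \(Y'\) is the value of \(Y\) after one step of
the winning chain. Since \(\psi\) is convex and decreasing and \(\E Y' \leq Y\),
this is at least \(f(n,m)\psi(Y)\).

\emph{Case 3 (\(s \geq 4m + 4\), a Traitor deviates).} If a Traitor is banished,
the next state is \((n-2,m-1)\), where \(f\) is no smaller and \(Y\) is no larger.
Otherwise the Faithful banish a deviator the next day and reach \((n-4,m-1)\).
The new value of \(Y\) is \((m-1)(m-2)/s\), which is again no larger. Two
applications of~\eqref{eq:ratios}, with Lemma~\ref{lem:odds}, give
\[
\frac{f(n,m)}{f(n-4,m-1)} \leq \frac{m+2s}{n} \cdot \frac{n-m-1}{n-2}
\Bigl(1 + \frac{m-1}{\lambda_s}\Bigr)
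\leq \exp\Bigl((m-1)\Bigl(\frac{1}{\lambda_s} - \frac2n\Bigr)\Bigr) \leq 1,
\]
because \(\lambda_s \geq 5s/4 \geq s + m + 1 \geq n/2\). In both events the
induction hypothesis gives the bound.
\end{proof}

\section{The value of the game}\label{sec:value}

\begin{theorem}[The best guarantee]\label{thm:main}
There are absolute constants \(c, C > 0\) such that, under
Assumption~\ref{ass:team}, for all \(m \geq 2\) and \(n \geq \max(7, 2m+1)\),
\[
\Bigl(1 + \frac{Cm^2}{n}\Bigr)^{-1/2} \leq \frac{v(n,m)}{f(n,m)} \leq
\Bigl(1 + \frac{cm^2}{n-2m}\Bigr)^{-1/4}.
\]
\end{theorem}

\begin{proof}
The lower bound is Proposition~\ref{prop:combined}. For the upper bound let
\(\eta\) and \(\Lambda\) be as in Lemma~\ref{lem:entry}. If \(\Lambda \geq 2\),
the winning chain visits \((4+\delta,2)\), and since \(n \geq 7\) it takes at
least one step to do so. Stop it there, or at the end of the game if it makes no
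such visit. Then~\eqref{eq:stop}, Proposition~\ref{prop:strict} and
Lemma~\ref{lem:entry} give
\begin{equation}\label{eq:small}
v/f \leq 1 - c_1 \min(1,\eta)
\end{equation}
for an absolute constant \(c_1 > 0\).

Next stop the chain after the first step that leaves no slack or no Traitor. At
least \(\Lambda - 1\) Traitors remain. So~\eqref{eq:stop},
Proposition~\ref{prop:late} and Lemma~\ref{lem:entry} give
\[
v/f \leq C\, \E (1+\Lambda)^{-1/2} \leq C_1 \eta^{-1/4}
\]
for an absolute constant \(C_1 \geq 1\). Put \(\eta_0 = 2C_1^4\) and
\(c = \min(1, 4c_1)/\eta_0\). For \(\eta \geq \eta_0\) the last bound is at most
\((1 + c\eta)^{-1/4}\). For \(\eta \leq \eta_0\), the right side
of~\eqref{eq:small} is at most \(1 - c\eta/4 \leq (1 + c\eta)^{-1/4}\).
\end{proof}

\begin{corollary}[Sharp cases]\label{cor:sharp}
Let \(n > 2m \geq 2\).
\begin{enumerate}[label=(\roman*),itemsep=1pt,topsep=2pt]
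\item \(v(n,m) = f(n,m)\) if and only if \(m = 1\) or
\((n,m) \in \{(5,2),(6,2)\}\).
\item If \(n \geq 7\) and \(2 \leq m = O(\sqrt n)\), then
\(1 - v/f = \Theta(m^2/n)\).
\item As \(n \to \infty\), \(v/f \to 1\) if and only if \(m/\sqrt n \to 0\), and
\(v/f \to 0\) if and only if \(m/\sqrt n \to \infty\).
\item If \(n - 2m\) is bounded, then \(v/f = \Theta(m^{-1/2})\). In particular
\[
v(2m+1,m) = \Theta(2^{-m} m^{-1}), \qquad v(2m+2,m) = \Theta(2^{-m} m^{-3/2}).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Random voting attains \(f(n,1)\). At \((5,2)\) and \((6,2)\) the Faithful vote
for a fixed player and then vote at random, which guarantees
\((2/n) f(n-2,1) = f(n,2)\). The rest follows from Theorem~\ref{thm:main} and
\(f(2m+\delta,m) = \prod_{i \leq m} i/(2i+\delta) = \Theta(2^{-m} m^{-\delta/2})\).
\end{proof}

We finish by comparing \(v\) with the switching profile of \cite{knight2026}. In
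that profile everyone, including the Traitors, follows Vote-Left while
\(s \geq 1\). In the late game the Faithful vote uniformly at random and the
Traitors all vote for one Faithful. Write \(f_{\mathrm{sw}}\) for the Faithful's
winning probability, which is \(1 - w_s\) in Knight's notation.

\begin{corollary}[Room for improvement]\label{cor:switch}
For \(m \geq 2\) and \(n \geq \max(7, 2m+1)\),
\[
f - v \geq c\,(f - f_{\mathrm{sw}}).
\]
If also \(m \geq \sqrt n\), the protocol of Definition~\ref{def:combined} has
average guarantee at least \(c\,(m^2/n)^{1/10} f_{\mathrm{sw}}\).
\end{corollary}

\begin{proof}
Let \(\phi_j\) be the value of \(f_{\mathrm{sw}}/f\) at \((2j+\delta,j)\).
Banishments are uniform before the late game, so
\(f_{\mathrm{sw}}/f = \E\, \phi_\Lambda\). Since \(\phi_0 = \phi_1 = 1\),
Lemma~\ref{lem:entry} gives
\(1 - f_{\mathrm{sw}}/f \leq \Prob(\Lambda \geq 2) \leq \min(1,\eta)\). The first
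claim follows from~\eqref{eq:small}.

In a late game with \(j\) Traitors, the profile makes a catch only if \(j\) of
the \(j + \delta\) Faithful choose the same Traitor. This has probability at most
\(j \binom{j+\delta}{j} (2j+\delta-1)^{-j}\), which for large \(j\) is less than
half of \(j/(2j+\delta)\). Hence \(\phi_j \leq C2^{-j}\), and
Lemma~\ref{lem:entry} gives \(f_{\mathrm{sw}}/f \leq C(m^2/n)^{-3/5}\). The
second claim follows from Proposition~\ref{prop:combined}.
\end{proof}

\section{Discussion}

The bounds of Theorem~\ref{thm:main} agree in order when \(m = O(\sqrt n)\) and
when \(n - 2m\) is bounded, but not in between. If \(m/n\) tends to a constant in
\((0,1/2)\), they place \(v/f\) between constant multiples of \(n^{-1/2}\) and
\(n^{-1/4}\), and we have not determined the exponent. The gap arises because
Vote-Ahead starts to pay once the Traitors are a fixed fraction of the survivors,
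whereas our upper bound charges only for days in the late game.

Our constants are not explicit. Proposition~\ref{prop:strict} relies on
compactness, and the analysis of Vote-Ahead needs \(n_0\) to be large. At the
televised sizes we therefore prove that a loss is unavoidable, but we neither
compute it nor claim a numerical improvement on the switching profile.

The results concern guarantees against a team. They do not decide which outcomes
are equilibria under Knight's individual payoffs, although the Traitors in our
upper bound vote by the protocol on every day before the late game. We also
exclude discussion and privately shared randomness. Some such restriction is
necessary, since one round of simultaneous announcements between the murder and
the vote restores the value \(f\) \cite{braverman2008}.

\section{Conclusion}

When votes are their only means of communication, the Faithful cannot match
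random elimination against a team of two or more Traitors, except in the games
with five or six players. The relative loss vanishes when \(m = o(\sqrt n)\), and
near parity it grows to a factor of order \(\sqrt m\). There, Vote-Ahead is
optimal up to a constant factor among all protocols. The loss comes from the
order of play: the threat of a bloc vote forces the Faithful to settle on a few
candidates, and the Traitors choose their victim knowing how those candidates
will be chosen.

\appendix

\section{Proofs of Lemmas~\ref{lem:odds} and~\ref{lem:entry}}\label{app:chain}

\begin{proof}[Proof of Lemma~\ref{lem:odds}]
We have \(\lambda_0 = 0\). For \(s \geq 1\), the definition gives
\(\lambda_s = (2s+\delta+1) f(2s+\delta,1)\), and~\eqref{eq:ratios} gives
\((2s+\delta) f(2s+\delta,1) = 1 + \lambda_{s-1}\). Hence
\begin{equation}\label{eq:lambda}
\lambda_s - \lambda_{s-1} - 1 = f(2s+\delta,1)
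= \frac{1 + \lambda_{s-1}}{2s+\delta}.
\end{equation}
Now \(1 - f(2s+\delta,1) = \prod_{r=1}^s (1 - 1/(2r+\delta))\), which is at most
\(3/4\) and is \(O(s^{-1/2})\). Summing~\eqref{eq:lambda} gives
\(5s/4 \leq \lambda_s \leq 2s\) and \(\lambda_s = 2s - O(\sqrt s)\).

The bounds on \(\omega\) thus hold when \(m = 1\), and they are trivial when
\(s = 0\). We continue by induction on \(m + s\). For \(m \geq 2\) and
\(s \geq 1\), use~\eqref{eq:ratios} to express both \(f(n-2,m)\) and
\(f(n-2,m-1)\) in terms of \(f(n-4,m-1)\). This gives
\[
\omega(m,s) = \frac{n-m}{n-m-1} \cdot
\frac{1 + \omega(m,s-1)}{1 + 1/\omega(m-1,s)},
\]
which is increasing in both odds on the right. Replace those odds by
\(\alpha_{s-1}/m\) and \(\alpha_s/(m-1)\) for a trial sequence \(\alpha\). The
right side becomes
\[
\frac{\alpha_s}{m} \cdot
\frac{(n-m)(m + \alpha_{s-1})}{(n-m-1)(m - 1 + \alpha_s)},
\]
and the second factor minus one has the sign of
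\[
\frac{m + \alpha_{s-1}}{m + 2s + \delta - 1} - (\alpha_s - \alpha_{s-1} - 1).
\]
For \(\alpha_s = 2s\) this is negative, which proves the upper bound. For
\(\alpha_s = \lambda_s\) it is non-negative by~\eqref{eq:lambda}, since adding
\(m - 1\) to the numerator and denominator of a fraction in \([0,1]\) does not
decrease it. This proves the lower bound.

Since \(2s \leq n - m\), the upper bound gives \(f(n-2,m) \leq f(n-2,m-1)\), so
\(f\) is non-increasing in \(m\). Finally, for \(m \geq 2\) and \(s \geq 1\) a
catch multiplies \(Y\) by \(1 - 2/m\) and a miss multiplies it by \(1 + 1/s\).
The expected change has the sign of \(\omega(m,s)/s - 2/m \leq 0\). For
\(m \leq 1\), \(Y\) stays at zero.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:entry}]
If \(\Lambda \geq 2\), then \(Y \geq 2\) when the slack reaches zero. By
Lemma~\ref{lem:odds}, \(\Prob(\Lambda \geq 2) \leq m(m-1)/(2s+2) \leq \eta\).

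For the other bounds we compare with a process in continuous time, in the manner
of Athreya and Karlin \cite{athreya1968}. Give the Traitors independent
exponential lifetimes of rate one. Independently, let the slack fall from \(r\)
to \(r-1\) at rate \(\lambda_r\), reaching zero at time \(X\). The number
\(\Lambda'\) of Traitors alive at that time is binomial with parameters \(m\) and
\(U = e^{-X}\), given \(U\).

In every state the jump chain of this process has odds of a miss no larger than
those of the winning chain, by Lemma~\ref{lem:odds}. Extend both chains by misses
after the last catch. Each step of either lowers \(m + s\) by one. We can
therefore couple them so that the winning chain always has at least as many
Traitors: whenever the states agree, let it miss if the other chain does. It then
runs out of slack no later, and so \(\Lambda \geq \Lambda'\).

Since \(\lambda_r \geq 5/4\) and \(1/\lambda_r = 1/(2r) + O(r^{-3/2})\) for
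\(r \geq 1\),
\[
\E\, U^{-6/5} = \prod_{r=1}^s \Bigl(1 - \frac{6}{5\lambda_r}\Bigr)^{-1}
\leq C(s+1)^{3/5},
\qquad \text{so} \qquad \E (mU)^{-6/5} \leq C\eta^{-3/5}.
\]
Given \(U\), the binomial variable \(\Lambda'\) satisfies
\[
\Prob(\Lambda' \geq 2 \mid U) \geq c \min\bigl(1, (mU)^2\bigr), \quad
\E\Bigl[\frac{1}{1+\Lambda'} \Bigm| U\Bigr] \leq \frac{1}{mU}, \quad
\E[2^{-\Lambda'} \mid U] \leq e^{-mU/2}.
\]
By Markov's inequality \((mU)^2 \geq c\eta\) with probability at least \(1/2\),
which gives the lower bound on \(\Prob(\Lambda \geq 2)\). Jensen's inequality,
used twice, gives
\(\E (1+\Lambda)^{-1/2} \leq \E (mU)^{-1/2} \leq C\eta^{-1/4}\). The last bound
follows from \(e^{-t/2} \leq Ct^{-6/5}\) for \(t > 0\).
\end{proof}

\section{Proof of Lemma~\ref{lem:lottery}}\label{app:lottery}

Choose the values of \(h_n\) independently and uniformly. Each bit of \(\xi\) is
random, fixed at zero or fixed at one, so there are at most \(3^n\) laws \(\pi\)
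to consider. Each satisfies
\[
\sum_\xi \pi(\xi)^2 \leq \max_\xi \pi(\xi) \leq (1-\varepsilon)^{(n-1)/2}
\leq \exp(-n^{1/4}/3).
\]
For fixed \(\pi\) and \(j\), the sum
\(\sum_\xi \pi(\xi) \mathbf 1_{\{h_n(\xi) = j\}}\) has mean \(1/(n-1)\). By
Hoeffding's inequality it falls short of this by more than \(n^{-4}\) with
probability at most \(\exp(-2n^{-8} \exp(n^{1/4}/3))\). For large \(n\), a union
bound over the at most \(n3^n\) choices of \((\pi,j)\) yields a map \(h_n\) for
which this never happens.

More than \(K\) random bits equal one with probability at most
\((en\varepsilon/K)^K = (en^{-1/12})^K\), which is below \(n^{-4}\) for large
\(n\). The probability in the lemma is therefore at least
\(1/(n-1) - 2n^{-4} \geq (1 - n^{-2})/(n-1)\). \qed

\end{document}
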